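\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Selective Conformal\\ Risk Control Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A classifier that may abstain should answer often enough and have small risk when it answers.
The main theorem of Xu, Guo and Wei on \textit{Selective Conformal Risk Control} (SCRC) addresses both requirements in finite samples.
Its proof shows that exchangeability survives selection and then invokes conformal risk control, which is itself proved by comparison with an oracle threshold.
We give a self-contained proof that needs neither conditional exchangeability nor an oracle.
Each accepted point is calibrated on the other accepted points, and the smallest of the resulting thresholds bounds the total loss in one line.
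The argument also exposes a rounding error: with the ceiling in the original calibration rule, the stated risk bound is false.
We prove the full guarantee with the ceiling removed, and the same proof gives a sharp bound for the rule as printed.
\end{abstract}

\section{Introduction}
Prediction sets are useful only when they are both reliable and small. Conformal risk control (CRC) \cite{crc} supplies reliability, by keeping the expected value of a monotone loss below a target level. Selective classification \cite{chow,geifman} helps with size, by letting the model decline difficult inputs.

Xu, Guo and Wei \cite{scrc} combine the two ideas. Their transductive procedure, SCRC-T, chooses an acceptance threshold symmetrically from the calibration and test points, and then calibrates a prediction set on the accepted calibration points. Their main result, the Selective CRC Guarantee \cite[Theorem~2]{scrc}, states that the test point is accepted with probability at least $\xi$ and that its expected loss given acceptance is at most $\alpha$.

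The existing proof of the risk bound has two layers. The outer layer conditions on each possible set of accepted indices and proves that the accepted points remain exchangeable. The inner layer is the CRC theorem. Its proof constructs an oracle threshold that sees the test label, compares it with the actual threshold, and uses exchangeability again to bound the risk of the oracle.

In this note we replace both layers by a single observation. Let every accepted point take a turn as the test point. The point that receives the smallest threshold has loss at most $1$, and its own calibration constraint bounds the total loss of all the others. Taking expectations finishes the proof.

One correction to the statement is unavoidable. With $m$ accepted calibration points, the rule printed in \cite{scrc} allows a total calibration loss of $\lceil(m+1)\alpha\rceil-1$, whereas CRC allows $(m+1)\alpha-1$. The printed rule can have risk above $\alpha$, so we treat the two rules together.

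Our contributions are as follows:
\begin{itemize}
    \item We derive the guarantee from one deterministic inequality and linearity of expectation, without using any external result.
    \item We keep the original generality: exchangeable data, arbitrary ties, any monotone loss in $[0,1]$, and any admissible symmetric acceptance threshold.
    \item We bound the risk of the printed rule, and give an i.i.d.\ example in which this bound is attained and exceeds $\alpha$.
\end{itemize}

\section{Problem Formulation}

We work in the setting of \cite{scrc}. The label space is $\mathcal{Y}=\{1,\dots,K\}$. A classifier $f:\mathcal{X}\to[0,1]^K$, a confidence score $g:\mathcal{X}\to[0,1]$, and targets $\xi\in(0,1]$ and $\alpha\in(0,1)$ are fixed. In the dataset $\mathcal{D}=((X_i,Y_i))_{i=1}^{n+1}$, the first $n$ points are for calibration and the last is the test point. All given functions are measurable, and we use the convention $\inf\emptyset=1$.

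For $\lambda\in[0,1]$, the prediction set and its loss at the $i$th point are
\[
C_\lambda(x)=\{k\in\mathcal{Y}: f(x)_k\ge 1-\lambda\},
\qquad
L_i(\lambda)=l(C_\lambda(X_i),Y_i)\in[0,1].
\]
Each $L_i$ is assumed to be non-increasing. It is automatically right-continuous, because each of the finitely many labels $k$ lies in $C_\lambda(x)$ exactly when $\lambda\ge 1-f(x)_k$.

\paragraph{The two thresholds.}
Let $N(\lambda)$ be the number of $i\in[n+1]$ with $g(X_i)\ge 1-\lambda$. Given a candidate set $\Lambda_1\subseteq[0,1]$, the first stage computes
\begin{equation}
\label{eq:first}
\hat\lambda_1=\inf\{\lambda\in\Lambda_1: N(\lambda)\ge (n+1)\xi\}.
\end{equation}
The acceptance threshold $\bar\lambda_1$ may be any symmetric function of $\mathcal{D}$ with $\bar\lambda_1\ge\hat\lambda_1$ almost surely. The accepted indices and the acceptance event are
\[
I=\{i\in[n+1]: g(X_i)\ge 1-\bar\lambda_1\},
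\qquad
A=\{n+1\in I\}.
\]
Outside $A$ the classifier abstains. On $A$ there are $m=|I|-1$ accepted calibration points, and the output is $C_{\hat\lambda_2}(X_{n+1})$, where
\begin{equation}
\label{eq:second}
\hat\lambda_2=\inf\Big\{\lambda\in[0,1]: 1+\sum_{k\in I\setminus\{n+1\}}L_k(\lambda)\le a|I|\Big\}.
\end{equation}
We consider two choices of the working level $a$:
\[
a=\alpha\quad\text{(the \emph{unrounded rule})},
\qquad
a=\frac{\lceil\alpha|I|\rceil}{|I|}\quad\text{(the \emph{printed rule})}.
\]
The first is the CRC rule of \cite{crc} on the accepted points, to which the proof in \cite{scrc} appeals. The second is the formula displayed in \cite{scrc}.

\paragraph{Feasibility.}
Some feasibility condition is needed, since no threshold controls the loss $l\equiv1$. We assume only that
\begin{equation}
\label{eq:feasible}
\text{almost surely on $A$, the set in \eqref{eq:second} is nonempty or } L_{n+1}(1)\le\alpha.
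\tag{F}
\end{equation}
This holds if the second stage always has a solution, as is presupposed in \cite{scrc}. It also holds, for every sample size, under the usual CRC assumption that the full label set has loss at most $\alpha$.

\section{Related Work}

\paragraph{Conformal Risk Control.}
The CRC theorem and its oracle proof are due to Angelopoulos, Bates, Fisch, Lei and Schuster \cite[Theorem~1]{crc}. The oracle also drives the recent extension to general risk functionals \cite{feldman}. The argument closest to ours is that of Angelopoulos \cite[Theorem~1 and Proposition~1]{nonmonotone}, which treats CRC without selection. It averages leave-one-out losses, notes that every leave-one-out threshold satisfies the full-sample constraint, and compares these thresholds with the oracle. We use the same averaging and the same bound on the omitted loss, but compare the leave-one-out thresholds only with one another. Bai and Ramdas \cite{bairamdas} characterize validity through losses on augmented samples in order to improve CRC. Our Lemma~\ref{lem:loo} can be viewed as an analogue, for monotone losses, of the deterministic rank inequalities behind permutation $p$-values, such as that of Harrison \cite{harrison}.

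\paragraph{Conformal Inference after Selection.}
Exchangeability conditional on a symmetric selection is proved in \cite[Lemma~1]{scrc}, and a related argument appears in \cite{gazin}. Swapping the test point with a calibration point is a standard device, which Jin and Ren \cite{jinren} use to obtain selection-conditional coverage. Writing a conditional risk bound as a bound on the mean of the acceptance indicator times the excess loss is also standard; see \cite{ltt} and \cite[Section~2.2.3]{nonmonotone}. We use both devices. Later work on selective risk develops other procedures, based on e-values \cite{baijin} or on concentration inequalities \cite{yuliu}.

\section{Method}
We prove one deterministic inequality for each stage and then take expectations.

\subsection{A Leave-One-Out Inequality}

\begin{lemma}
\label{lem:loo}
Let $I$ be a finite set, let $a\in\mathbb{R}$, and let $L_i:[0,1]\to[0,1]$, $i\in I$, be non-increasing and right-continuous. For $i\in I$, put
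\begin{equation}
\label{eq:loo}
F_i=\Big\{\lambda\in[0,1]: 1+\sum_{k\in I\setminus\{i\}}L_k(\lambda)\le a|I|\Big\},
\qquad
t_i=\inf F_i .
\end{equation}
If $L_i(1)\le a$ whenever $F_i$ is empty, then $\sum_{i\in I}L_i(t_i)\le a|I|$.
\end{lemma}

\begin{proof}
If every $F_i$ is empty, then every term is at most $a$. Otherwise, among the indices with $F_j\ne\emptyset$, choose $j$ with the smallest $t_j$. Then $t_j\le t_i$ for all $i\in I$, since an empty $F_i$ gives $t_i=1$. By right-continuity, $t_j\in F_j$. Hence
\[
\sum_{i\in I}L_i(t_i)\;\le\;1+\sum_{i\in I\setminus\{j\}}L_i(t_j)\;\le\;a|I|. \qedhere
\]
\end{proof}

\subsection{First Stage Control}
The count $N$ is non-decreasing and right-continuous, and $N(1)=n+1$. The constraint in \eqref{eq:first} therefore holds at $\hat\lambda_1$, and almost surely
\begin{equation}
\label{eq:count}
|I|=N(\bar\lambda_1)\ge N(\hat\lambda_1)\ge(n+1)\xi .
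\end{equation}

\subsection{Second Stage Control}

\begin{theorem}[Selective CRC Guarantee]
\label{thm:main}
Let $(X_i,Y_i)_{i=1}^{n+1}$ be exchangeable, and let $\bar\lambda_1$ be a symmetric function of these points with $\bar\lambda_1\ge\hat\lambda_1$ almost surely. Define $\hat\lambda_2$ by \eqref{eq:second}, and assume \eqref{eq:feasible}. Then
\[
\mathbb{P}(A)\ge\xi
\qquad\text{and}\qquad
\mathbb{E}\big[l(C_{\hat\lambda_2}(X_{n+1}),Y_{n+1})\mid A\big]\le\mathbb{E}[a\mid A].
\]
In particular, the unrounded rule has conditional risk at most $\alpha$.
\end{theorem}

\begin{proof}
With $F_i$ and $t_i$ as in \eqref{eq:loo}, set $W_i=L_i(t_i)-a$ for $i\in I$ and $W_i=0$ otherwise. Suppose we swap points $i$ and $n+1$ and rerun the procedure. Since $\bar\lambda_1$ is symmetric, the same observations are accepted and $a$ is unchanged. The new test point is thus accepted exactly when $i\in I$, and it then has feasible set $F_i$, threshold $t_i$ and loss $L_i(t_i)$. The swap preserves the law of $\mathcal{D}$. Therefore $\mathbb{P}(i\in I)=\mathbb{P}(A)$ and $\mathbb{E}[W_i]=\mathbb{E}[W_{n+1}]$, and \eqref{eq:feasible} holds with $i$ in place of $n+1$. As $\alpha\le a$, Lemma~\ref{lem:loo} applies almost surely.

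(Coverage) By \eqref{eq:count},
\[
(n+1)\,\mathbb{P}(A)=\mathbb{E}|I|\ge(n+1)\xi .
\]

(Risk) On $A$ we have $t_{n+1}=\hat\lambda_2$, so Lemma~\ref{lem:loo} gives
\[
(n+1)\,\mathbb{E}\big[\mathbf{1}_A\,(L_{n+1}(\hat\lambda_2)-a)\big]
=\sum_{i=1}^{n+1}\mathbb{E}[W_i]
=\mathbb{E}\Big[\sum_{i\in I}L_i(t_i)-a|I|\Big]\le0 .
\]
Dividing by $(n+1)\mathbb{P}(A)>0$ completes the proof.
\end{proof}

\begin{remark}[The printed rule]
For the rule displayed in \cite{scrc}, Theorem~\ref{thm:main} and \eqref{eq:count} bound the conditional risk by
\begin{equation}
\label{eq:printed}
\mathbb{E}\left[\frac{\lceil(m+1)\alpha\rceil}{m+1}\;\middle|\;A\right]
<\alpha+\frac{1}{(n+1)\xi}.
\end{equation}
The left side equals $\alpha$ when $(m+1)\alpha$ is almost surely an integer on $A$. Replacing the ceiling by a floor is also valid at level $\alpha$ whenever the unrounded rule is, because the resulting threshold is at least as large as the unrounded one.
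\end{remark}

\section{An Exact Example}
This section is not needed for Theorem~\ref{thm:main}. It shows that the left side of \eqref{eq:printed} is attained, so that it cannot be replaced by $\alpha$.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Fix $n\ge1$, $\xi\in(0,1]$ and $\alpha\in(0,1)$, and let $s=\lceil(n+1)\xi\rceil$. There is an i.i.d.\ model in which $|I|=s$ almost surely, the second stage has a solution, and the printed rule has conditional risk exactly $\lceil s\alpha\rceil/s$.
\end{proposition}

\begin{proof}
Let $X_i=(U_i,V_i)$ be independent and uniform on $[0,1]^2$, and let $K=2$ and $Y_i=1$. Take
\[
g(u,v)=u,\qquad f(u,v)=(1-v,\,v),\qquad l(C,y)=\mathbf{1}\{y\notin C\},
\]
with $\Lambda_1=[0,1]$ and $\bar\lambda_1=\hat\lambda_1$. Then $L_i(\lambda)=\mathbf{1}\{V_i>\lambda\}$. Almost surely, $I$ consists of the indices of the $s$ largest $U_i$, and it is independent of $(V_1,\dots,V_{n+1})$.

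Write $r=\lceil s\alpha\rceil\in\{1,\dots,s\}$. On $A$, the constraint in \eqref{eq:second} says that at most $r-1$ of the $s-1$ accepted calibration values $V_k$ exceed $\lambda$. It holds at $\lambda=1$, and $\hat\lambda_2$ is the $r$th largest of these values, or $0$ if $r=s$. Up to a null event, the test loss is therefore $1$ exactly when $V_{n+1}$ is among the $r$ largest of $(V_i)_{i\in I}$. Given $I$, these are $s$ independent uniform variables, so this has probability $r/s$.
\end{proof}

\paragraph{Size of the effect.}
Take $\alpha=0.1$, $\xi=0.7$ and $n=29$. Then $m=20$ and the printed loss allowance is $\lceil2.1\rceil-1=2$, so the feasibility check of \cite{scrc} is passed. The conditional risk is nevertheless $3/21\approx0.143$. For large samples the effect is negligible. With the same $\xi$ and $n=10{,}000$, the calibration size in the CIFAR-10 experiment of \cite{scrc}, the excess in \eqref{eq:printed} is below $1.5\times10^{-4}$.

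\section{Conclusions}
The guarantee for SCRC-T is the expectation of two facts about a single dataset. At least a fraction $\xi$ of the points are accepted, and the average leave-one-out loss of the accepted points is at most the working level. The second fact follows from the calibration constraint of the point with the smallest threshold. This gives risk at most $\alpha$ for the unrounded rule and a sharp bound for the printed one.

The proof relies on the symmetry of the acceptance threshold. Like the original theorem, it does not cover a threshold tuned on the calibration points alone, as in the set-size search of \cite{scrc}, because a swap can then change which observations are accepted.

\begin{thebibliography}{99}

\bibitem{nonmonotone}
A.~N. Angelopoulos.
Conformal risk control for non-monotonic losses.
arXiv:2602.20151, 2026.

\bibitem{ltt}
A.~N. Angelopoulos, S.~Bates, E.~J. Cand\`es, M.~I. Jordan, and L.~Lei.
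Learn then test: Calibrating predictive algorithms to achieve risk control.
\emph{Annals of Applied Statistics}, 2025.

\bibitem{crc}
A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster.
Conformal risk control.
In \emph{International Conference on Learning Representations}, 2024. arXiv:2208.02814.

\bibitem{baijin}
T.~Bai and Y.~Jin.
Conformal selective prediction with general risk control.
arXiv:2603.24704, 2026.

\bibitem{bairamdas}
T.~Bai and A.~Ramdas.
A uniform improvement to conformal risk control via a generalization of e-closure.
arXiv:2610.35821, 2026.

\bibitem{chow}
C.~K. Chow.
On optimum recognition error and reject tradeoff.
\emph{IEEE Transactions on Information Theory}, 16(1):41--46, 1970.

\bibitem{feldman}
B.~Feldman, K.~Giesecke, and S.~Weber.
A complete characterization of risk functionals for conformal risk control.
arXiv:2612.14483, 2026.

\bibitem{gazin}
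U.~Gazin, R.~Heller, A.~Marandon, and E.~Roquain.
Selecting informative conformal prediction sets with false coverage rate control.
arXiv:2403.12295, 2024.

\bibitem{geifman}
Y.~Geifman and R.~El-Yaniv.
Selective classification for deep neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{harrison}
M.~T. Harrison.
Conservative hypothesis tests and confidence intervals using importance sampling.
\emph{Biometrika}, 99(1):57--69, 2012. arXiv:1004.2910.

\bibitem{jinren}
Y.~Jin and Z.~Ren.
Confidence on the focal: Conformal prediction with selection-conditional coverage.
arXiv:2403.03868, 2024.

\bibitem{scrc}
Y.~Xu, W.~Guo, and Z.~Wei.
Selective conformal risk control.
arXiv:2512.12844, 2025.

\bibitem{yuliu}
X.~Yu and J.~Liu.
A joint finite-sample certificate for adaptive selective conformal risk control.
arXiv:2606.08517, 2026.

\end{thebibliography}

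\end{document}
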